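# A Constant-Factor Approach for Learning to Search Planar Maps with Overlapping Visibility Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot looking for a movable object can see over furniture but has to drive around it. Rudra et al. (2022) modeled this by combining Euclidean visibility disks with shortest-path travel in a planar map. Their analysis ignores the overlap between the disks and assumes an exact solver for an NP-hard planning problem. We remove both simplifications. We give a deterministic polynomial-time planner whose expected search distance is within an absolute constant factor of the optimum. This holds for every planar roadmap, every distribution of the object, and disks of arbitrary radii and overlap. The approximation ratios previously available for this problem grow with the size of the instance. When the distribution is unknown, the planner yields an efficient learner that stays within a constant factor of the optimum, up to an additive term logarithmic in the number of episodes. Under a standard complexity assumption, no constant factor is possible in three dimensions, or if the robot may look only from prescribed vantage points.

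## 1 Introduction

In object-goal navigation with a known map, a robot must find an object whose position is random while driving as little as possible. Rudra et al. [1] model the task with two notions of distance. The robot spots the object when their *Euclidean* distance is within sensor range, but it pays for its motion in the *shortest-path* distance of the free space. The two can be unrelated. An object on a counter may be visible from several aisles that are far apart by road, and one aisle may reveal much of what the others would. The loss in [1] is the distance driven until the first sighting. The analysis there replaces it by a weighted sum of arrival times at vantage points, which counts an object once for every point that sees it, and assumes that this sum can be minimized exactly. This leaves open whether an efficient algorithm can compete with the best search path under the original loss.

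Earlier work falls into three groups. The first treats targets that must be visited exactly, which is the minimum latency problem. It is NP-hard on trees [4], has constant-factor approximations in every metric [2, 3], and has approximation schemes on trees and in the Euclidean plane [5]. Schemes for related quota problems on planar graphs were obtained recently [6]. These methods need rewards that add up over the visited points.

The second group lets each target be visible from an arbitrary set of points. Polylogarithmic ratios are known [7, 8, 9], and recent work on group Steiner trees and submodular orienteering reduces the logarithmic losses [10, 11]. In this generality they cannot be removed [12].

The third group is geometric. Expected-time visual search was introduced in [13]. Nguyen [14] gives pseudopolynomial algorithms with multiplicative and additive error, for a range sensor whose motion is unobstructed and for line-of-sight sensing in a simple polygon. For the different objective of reaching *all* regions, there is a constant factor for disks without obstacles [15], and an approximation scheme for planar graphs in which each group lies on its own face [16]. A visibility disk can cross many corridors and overlap many other disks, so none of these results applies. To our knowledge, no constant factor was known for the model of [1], even when the roadmap is a tree.

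We obtain a constant factor for all planar roadmaps. The main task is to see a constant fraction of the remaining probability within a given travel budget, and we do it in five steps. (1) From a fractional solution we build a short tree, the *core*. (2) We add a few isolated *sites*. (3) We add *sweeps*, which are walks that pass near the disks in an order fixed by the core. (4) We turn near misses into sightings, using the fact that $O(m)$ paths in a forest of $m$ trees reach every disk that meets three of the trees. (5) If too little has been seen, we produce a linear inequality that all real walks satisfy and the fractional solution violates.

Several ingredients are borrowed. The doubling of budgets comes from [2, 7], the relaxation from [18], and the filtering behind the core from [17]. Dynamic programming along a boundary order goes back to [19], and rounding or cutting with the ellipsoid method to [22]. Step (4) combines the idea of a planar support [20] with the Voronoi decomposition of [21]. The main new ingredient is the inequality in step (5). It rests on showing that a walk far from the core meets many of the disks that also come close to the core in almost the order fixed by the core.

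Section 2 gives the model and the results. Section 3 describes the five steps, and Section 4 discusses limitations. All proofs are in Appendix A, and Appendix B extends the planner to polygonal scenes.

## 2 Model and Algorithm

**Model.** The free space is a connected *roadmap* $G=(F,E)$, drawn in the plane with straight edges and no crossings. Each edge has a length $c_e>0$, which need not equal its Euclidean length. We write $d$ for the shortest-path distance and $\Lambda$ for the length of a minimum spanning tree.

The object lies in a set $Y$ of $N$ points of the plane, possibly on top of obstacles. Each $y\in Y$ has a closed disk $D_y$ centered at $y$, of any radius, and can be spotted from the vertices in $R_y=F\cap D_y$. We assume $R_y\neq\emptyset$. A walk or subgraph *sees* $y$ if it contains a vertex of $R_y$. All input numbers are rational.

The robot looks around while it moves. We express this by the following assumption.

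> **(A)** Every edge that meets a disk $D_y$ has an endpoint in $D_y$.

A four-connected occupancy grid with objects at cell centers satisfies (A). Any other roadmap satisfies (A) once each edge is subdivided at its closest point to each $y$.

**Planning and Regret.** For a walk $J$ from a start vertex $s$, let $L(y,J)$ be the distance along $J$ to its first vertex in $R_y$, or $\infty$ if there is none. This is the path length loss of [1], with overlap retained and with every visited vertex acting as a vantage point. The planning problem is to minimize $\mathbb E_{y\sim P}L(y,J)$ for a given distribution $P$.

In the learning problem there are $n$ objects with unknown distributions $P_1,\dots,P_n$. Episode $t$ has an object $i_t$ and a start vertex, both fixed in advance and announced when the episode begins. The position $y_t\sim P_{i_t}$ is drawn independently. An independent detection failure may occur, in which case every walk incurs the same nonnegative loss and nothing is learned. Otherwise the loss is $L(y_t,J_t)$, and the robot records $y_t$ on spotting the object, as the implementation in [1] does. Let $J_t^\star$ be an optimal walk for $P_{i_t}$. For $a\ge1$, the *$a$-regret* is

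$$
R_T^{a}=\mathbb E\sum_{t=1}^T\big(\mathrm{loss}_t(J_t)-a\cdot\mathrm{loss}_t(J_t^\star)\big).
$$

**Algorithm.** Put $\gamma=2.5\cdot10^7$ and $\kappa=10^{10}$. The planner repeatedly calls the following subroutine.

**Proposition 1 (coverage step).** *Given nonnegative weights $\mu$ on $Y$, not all zero, and a budget $B>0$, a deterministic polynomial-time algorithm does one of the following.*

- *It correctly reports that no walk from $s$ of length at most $B$ sees weight $\frac34\mu(Y)$ or more.*
- *It returns a connected subgraph that contains $s$, has length at most $\gamma B$, and sees weight at least $\frac14\mu(Y)$.*

> **Algorithm 1: planner.**
> **Input:** roadmap, disks, start $s$, distribution $P$.
>
> 1. For $k=0,1,\dots$, while $B_k=2^k\min_e c_e$ is less than $\Lambda$, repeat five times:
>    - Let $\mu$ be the restriction of $P$ to the positions not yet seen.
>    - If $\mu\ne0$, run the coverage step with budget $B_k$.
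>    - If it returns a subgraph, walk around a spanning tree of it, ending at $s$.
> 2. Walk around a minimum spanning tree of $G$.

**Analysis.** Our main result is the following.

**Theorem 1.** *Algorithm 1 runs in polynomial time. Its walk $J$ sees all of $Y$, has length at most $\kappa\Lambda$, and satisfies*

$$
\mathbb E_{y\sim P}\,L(y,J)\ \le\ \kappa\,\min_{J^\star}\ \mathbb E_{y\sim P}\,L(y,J^\star).
$$

The ratio does not depend on the map, its resolution, the sensor range, or the amount of overlap. It gives an efficient learner directly.

**Theorem 2.** *In each episode, run Algorithm 1 on the empirical distribution of the recorded positions of the requested object, or on any distribution if there are none. Then*

$$
R_T^{2\kappa}\ \le\ \kappa\,n\Lambda\,\big(1+3N(1+\ln T)\big).
$$

The last result is a consequence of [12]. It shows that Theorem 1 needs both the plane and the freedom to look while moving.

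**Theorem 3.** *Fix $\epsilon>0$, and assume that NP does not have Las Vegas algorithms of quasi-polynomial expected running time. Then neither of the following variants has a polynomial-time $O(\log^{1-\epsilon}N)$-approximation, even if $G$ is a tree and the visibility sets are disjoint and of unit radius.*

*(a) The robot may look only from a prescribed subset of $F$.*

*(b) The roadmap is drawn in $\mathbb R^3$ and the disks are replaced by balls.*

## 3 Proposed Method

This section describes the coverage step. Rescale the weights so that

$$
\mu(Y)=4\cdot10^4\,B .
$$

To *buy* a path means to add it to the output subgraph.

### 3.1 Relaxation and core

We use variables $x_e\in[0,1]$ for $e\in E$, and $z_{y,v}\ge0$ for $v\in R_y$. Write $z_y(S)=\sum_{v\in S\cap R_y}z_{y,v}$, and let $\partial S$ be the set of edges leaving $S$. The constraints are

$$
\sum_e c_ex_e\le B,\qquad z_y(F)\le1,\qquad \sum_y\mu_yz_y(F)\ge\tfrac34\mu(Y),\qquad x(\partial S)\ge z_y(S)\quad(s\notin S).\tag{1}
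$$

They can be separated by minimum cut computations. Call a walk from $s$ *good* if it has length at most $B$ and sees weight at least $\frac34\mu(Y)$. A good walk gives a solution of (1): set $x_e=1$ on its edges, and $z_{y,v}=1$ at its first vertex $v$ in $R_y$.

Let $(x,z)$ be any solution of (1). Let $\rho(v)$ be the least radius at which the closed $d$-ball around $v$ contains $s$ or has $z_y$-mass at least $1/24$ for some $y$. Scan the vertices by increasing $\rho$, starting with $s$. Make $v$ a *center* if $d(u,v)>4\rho(v)$ for every earlier center $u$. Join the centers by shortest paths along their minimum spanning tree in the metric $d$, and buy a spanning tree of the result. This is the *core* $T$.

The *height* of a vertex is $h(v)=d(v,T)$. Extend $T$ to a spanning tree $\mathcal S$ of $G$ by giving each other vertex a parent on a shortest path to $T$. The *descent* $Q(v)$ is the path from $v$ to $T$ in $\mathcal S$. Its length is $h(v)$.

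Fix a total order on $F$ that refines height. The *anchor* $a_y$ is the first vertex of $R_y$ in this order, and $\delta_y=h(a_y)$.

### 3.2 Choosing sites

Call $y$ *active* if $z_y(F)\ge1/2$ and $\delta_y>0$. For active $y$, let $\alpha_y$ and $\beta_y$ be the least values of $t$ for which $z_y(\{h\le t\})$ reaches $1/8$ and $1/4$, respectively. Put

$$
H_y=\{v\in R_y:\ h(v)\ge32\beta_y\}.
$$

There are two kinds of active positions.

- If $\alpha_y\ge32\delta_y$ and $z_y(H_y)\ge1/8$, then $y$ is *spread*. Set $M_y=\{v\in R_y:\alpha_y\le h(v)\le\beta_y\}$.
- Otherwise $y$ is *flat*. Set $M_y=\{v\in R_y:t\le h(v)\le32t\}$, where $t=\delta_y$ if $\alpha_y<32\delta_y$, and $t=\beta_y$ if not.

In every case $z_y(M_y)\ge1/8$.

Each active $y$ collects up to three *witnesses* in $M_y$, starting with none. Let $S_y$ be $M_y$ with the set $\{u:d(u,v)<h(v)/4\}$ removed for each current witness $v$. A vertex $u$ *serves* $y$ if $y$ has fewer than three witnesses and $d(u,v)\le h(v)/16$ for some $v\in S_y$.

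While some vertex $u$ serves total weight more than $h(u)$, declare $u$ a *site*, buy $Q(u)$, and give every $y$ served by $u$ one such vertex $v$ as a new witness.

### 3.3 Planning sweeps

For a vertex $q\notin T$, walk clockwise around the plane tree $\mathcal S$ from $q$ and list the vertices by first appearance. Order the positions by the places of their anchors in this list, breaking ties in a fixed way. Call this order $<_q$.

Initialize $U$ to be the set of spread positions. A *sweep* from $q$ consists of:

- a walk that starts at $q$ and stays at heights at least $h(q)$;
- positions $y_1<_q\dots<_q y_k$ in $U$, each with $16\beta_{y_j}\le h(q)$;
- vertices $u_1,\dots,u_k$, not necessarily distinct, that occur in this order on the walk and satisfy $d(u_j,R_{y_j})\le2\delta_{y_j}$.

Its cost is $h(q)$ plus the length of the walk. It is *profitable* if $\sum_j\mu_{y_j}$ exceeds its cost. Because the order is prescribed, a most profitable sweep from $q$ is a longest path in an acyclic graph on the pairs $(y,u)$. It can therefore be found in polynomial time.

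Apply the following rules for as long as possible.

- If a descent $Q(v)$ sees more than $h(v)$ weight of $U$, buy it and remove the positions it sees from $U$.
- If a sweep is profitable, buy its walk and $Q(q)$, and remove $y_1,\dots,y_k$ from $U$.

### 3.4 Turning near misses into sightings

Sites and sweeps may only come near a disk. Lemma 3 closes the gap: in a forest of $m$ rooted trees, it finds at most $12m$ paths to the roots that see every $y$ whose disk meets three of the trees.

Given some bought subgraphs, called *sources*, and a radius $r$, we form a forest as follows. Take a spanning forest of the union of the sources and root its trees arbitrarily. Then attach every vertex within distance $r$ of that union along a shortest-path forest.

For every power of two $\sigma$ between $\frac14\min_ec_e$ and $\max_vh(v)$, buy the paths of Lemma 3 for two such forests.

1. The sources are the sites of height at least $\sigma$, and $r=8\sigma$.
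2. The sources are $T$, the sites with height in $[\sigma,2\sigma)$, and the walks of the bought sweeps with $h(q)\ge8\sigma$. Here $r=\sigma/4$.

A forest with no site or sweep among its sources is skipped.

### 3.5 Returning a subgraph or a cut

With $U$ the final set from Section 3.3, test the inequality

$$
\sum_{y\in U}\mu_y\,z_y(H_y)\ \le\ 903\,B.\tag{2}
$$

If it holds, return everything bought. Otherwise discard the purchases, regard $U$ and the sets $H_y$ as fixed, and pass (2) to the ellipsoid method as a violated constraint.

## 4 Limitations and Future Work

The result is theoretical, and we report no experiments. The constants are large and unoptimized, and the algorithm uses the ellipsoid method. We do not know whether a ratio of $1+\epsilon$ is achievable in polynomial time.

As in [1], visibility is determined by range alone, so occlusion is not modeled. Unlike [1], we do not cap the number of vantage points. Our learner uses the recorded position of the object as feedback, and its additive term depends on $N$ rather than on a feature dimension.

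Finally, Proposition 1 needs a walk that sees most of the weight. It gives no constant factor for maximizing the detection probability under a small budget, or for the success-weighted-by-path-length score.

# APPENDIX

## A Theoretical Underpinning

Lemmas 1–4 bound the length bought and identify what is seen. Lemmas 5 and 6 show that (2) is valid. The results of Section 2 are proved after them.

**Lemma 1.** *The core has length at most $192B$. For all $y$ and $v$, we have $z_y(\{u:d(u,v)<h(v)/4\})<1/24$.*

*Proof.* Every $v$ is within $4\rho(v)$ of a center, so $h(v)/4\le\rho(v)$. This gives the second claim.

For distinct centers put $d'(u,v)=d(u,v)-\rho(u)-\rho(v)$. Since $d(u,v)>4\max(\rho(u),\rho(v))$, we have $d\le2d'$. For $t\ge0$, join two centers if $d'\le2t$, and let $k(t)$ be the number of components. A minimum spanning tree for $d'$ has length $2\int_0^\infty(k(t)-1)\,dt$.

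To each component assign the union $S$ of the balls of radius $\rho(u)+t$ around its centers $u$. These sets are disjoint. The $k(t)-1$ of them that avoid $s$ each have $z_y(S)\ge1/24$ for some $y$, and hence $x(\partial S)\ge1/24$.

Let $f(a)=\min_u(d(a,u)-\rho(u))$, the minimum being over centers. If an edge $e=ab$ has $a\in S$ and $b\notin S$, then $f(a)\le t<f(a)+c_e$. Integrating over $t$ and counting both ends of each edge gives

$$
\frac1{24}\int_0^\infty(k(t)-1)\,dt\ \le\ 2\sum_ec_ex_e\ \le\ 2B.
$$

So the spanning tree has $d'$-length at most $96B$, and $d$-length at most $192B$. ∎

**Lemma 2.** *The heights of the sites sum to at most $3\mu(Y)$. The active positions that end with fewer than three witnesses weigh at most $1536B$.*

*Proof.* Each site's height is less than the weight it serves when chosen, and each position receives at most three witnesses. This proves the first claim.

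For $h(u)>0$ put $w(u)=\frac{32}{h(u)}\sum_{e\ni u}c_ex_e$, so that $\sum_uw(u)h(u)\le64B$. Let $y$ end with fewer than three witnesses. By Lemma 1, $z_y(S_y)\ge\frac18-\frac2{24}=\frac1{24}$.

Define $g(u)=\min_{v\in S_y}16\,d(u,v)/h(v)$. For $0\le t\le1$, the set $\{g\le t\}$ contains $S_y$. All its vertices have positive height and serve $y$. In particular it avoids $s$, so $x(\partial\{g\le t\})\ge1/24$.

Suppose $g(u)\le1$, with the minimum attained at $v$. Then $h(u)\le2h(v)$, so every edge $e=uu'$ has $g(u')\le g(u)+32c_e/h(u)$. Integrating over $t\in[0,1]$ yields

$$
\frac1{24}\ \le\sum_{u\text{ serves }y}w(u).
$$

Multiply by $\mu_y$ and sum over these $y$. At termination each $u$ serves weight at most $h(u)$, so the right-hand sides add up to at most $64B$. ∎

**Lemma 3.** *Given a forest in $G$ with $m\ge1$ rooted trees, one can find in polynomial time at most $12m$ paths of the forest, each ending at a root, that together see every $y$ for which $R_y$ meets at least three trees.*

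*Proof.* Add the corners of a triangle that strictly encloses the forest and all the disks, as three one-vertex trees. Take a constrained Delaunay triangulation $\mathcal H$ of the enlarged forest [24]. This is a triangulation on the same vertices, computable in polynomial time, that contains all the forest edges. Every other interior edge is *locally Delaunay*: neither incident triangle has the third vertex of the other strictly inside its circumcircle.

*Step 1: the vertices of $\mathcal H$ in a disk $D=D_y$ induce a connected subgraph.*

Let $u,w$ be two such vertices. By splitting the segment $uw$, we may assume that it contains no other vertex and is not an edge. It passes through triangles $t_0,\dots,t_k$ and crosses the edge $e_i$ between $t_{i-1}$ and $t_i$. Each $e_i$ meets $D$. It suffices to show that each $e_i$ has an endpoint in $D$, because these endpoints then form a walk from $u$ to $w$.

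Let $A_i$ be the closed arc of the circumcircle of $t_{i-1}$ that lies on the $t_i$-side of $e_i$. Suppose $e_i$ is the first edge with no endpoint in $D$. Then the third vertex of $t_{i-1}$ lies in $D$. A disk meets a circle in a connected set, so $A_i\cap D=\emptyset$.

We show that $A_i\cap D=\emptyset$ forces $i<k$ and $A_{i+1}\cap D=\emptyset$. This cannot continue forever, which gives a contradiction.

The endpoints of $e_i$ are outside $D$, so by (A) it is not a forest edge. Hence it is locally Delaunay. By convexity, $D$ meets the line of $e_i$ only within $e_i$. The part of $D$ on the $t_i$-side therefore lies in the cap bounded by $e_i$ and $A_i$, and it avoids $A_i$. By the Delaunay condition, this part is strictly inside the circumcircle of $t_i$. So $D$ misses the arc of that circle on this side. That arc contains the third vertex of $t_i$, which therefore is not $w$. Thus $i<k$, and the same arc contains $A_{i+1}$.

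*Step 2: choosing the paths.*

Work on the sphere. Let $\Gamma$ be the subgraph of the dual of $\mathcal H$ formed by the duals of the non-forest edges. It is connected and has $m+3$ faces, each containing one tree. Delete vertices of degree one from $\Gamma$ repeatedly. All remaining degrees are two or three. By Euler's formula, exactly $2(m+3)-4$ vertices have degree three. Call them *junctions*. They divide $\Gamma$ into paths, which we call *branches*.

Each junction is a triangle of $\mathcal H$. Select the forest paths from its three corners to their roots. This gives at most $6m+6\le12m$ paths. Let $Z$ be the union of these paths and of three arcs inside each junction triangle, joining the dual vertex to the corners.

Each face of $\Gamma$ is an open disk. The part of $Z$ in it is a tree that runs into every angle of the face at a junction. It cuts the face into pieces, each bordering one side of one branch. A component of the complement of $Z$ thus consists of one open branch and the pieces on its two sides. It contains vertices of at most two trees.

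If the selected paths do not see $y$, then the connected subgraph from Step 1 avoids $Z$. Hence $R_y$ meets at most two trees. The three added vertices see nothing and can be discarded. ∎

**Lemma 4.** *The bought subgraph is connected, contains $s$, and has length at most $\gamma B$. It sees every active position that has three witnesses and is not in the final set $U$.*

*Proof.* Every site and sweep is joined to $T$ by a descent, and every path from Lemma 3 ends in a source. So the subgraph is connected.

The descents to sites cost at most $3\mu(Y)$, and the purchases in Section 3.3 cost at most $\mu(Y)$. A path from Lemma 3 adds at most $r$ to what is already bought.

If the first forest at scale $\sigma$ has $m_\sigma$ sites, then $\sum_\sigma\sigma m_\sigma\le6\mu(Y)$. These forests cost at most $12\cdot8\cdot6\,\mu(Y)=576\mu(Y)$.

If the second forest has $m'_\sigma\ge1$ sites and sweeps, it has at most $2m'_\sigma$ trees and costs at most $6\sigma m'_\sigma$. Also $\sum_\sigma\sigma m'_\sigma\le3\mu(Y)+\mu(Y)/4$. These forests cost at most $20\mu(Y)$. The total is at most $192B+600\mu(Y)\le\gamma B$.

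*Flat positions.* Let $y$ have witnesses $v_1,v_2,v_3$, in order of selection, with heights in $[t,32t]$. For $i<j$ we have $h(v_i)\le4d(v_i,v_j)$, and hence $h(v_j)\le5d(v_i,v_j)$. Therefore

$$
\frac{h(v_i)+h(v_j)}{16}<d(v_i,v_j).
$$

Choose $\sigma$ with $t/4<\sigma\le t/2$. Each $v_i$ has a site of height at least $\sigma$ within distance $h(v_i)/16<8\sigma$. By the display, the three witnesses have different nearest sources. They lie in three trees of the first forest, and Lemma 3 applies.

*Spread positions.* If $y$ was removed from $U$ by a descent, it is seen. Suppose it was removed by a sweep from $q$. Take a witness $v$ of $y$ and its site $u$, and choose $\sigma$ with $\sigma\le h(u)<2\sigma$. Then $\frac{16}{17}\sigma\le h(v)<3\sigma$. Since $32\delta_y\le\alpha_y\le h(v)\le\beta_y$, we get

$$
d(u,v)<\sigma/4,\qquad 2\delta_y<\sigma/4,\qquad h(q)\ge16\beta_y\ge8\sigma .
$$

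So $R_y$ comes within $\sigma/4$ of all three kinds of source in the second forest: the core, a site, and a sweep. Heights of sources of different kinds differ by at least $\sigma$. Hence $R_y$ meets three trees, and Lemma 3 applies. ∎

The next lemma is combinatorial. Consider finitely many items of total weight $W$, with two total orders, a *key* order $<$ and a *rank* order. Item $y$ has a time $p_y\in[0,\ell]$, where $\ell>0$, and a radius $\lambda_y\le\lambda_{\max}$. The radii are powers of two and are nondecreasing in rank. Two items $y<y'$ are *inverted* if $p_y>p_{y'}$.

**Lemma 5.** *Suppose that, for every $y$, the items of lower rank that are inverted with $y$ weigh at most $\lambda_y$. Then there is a set of items of weight at least $W/2-24(\ell+\lambda_{\max})$ in which*

$$
y<y'\quad\Longrightarrow\quad p_y-p_{y'}\le\max(\lambda_y,\lambda_{y'}).\tag{3}
$$

*Proof.* Perturb the times slightly so that they become distinct, resolving ties in key order. This preserves the inverted pairs and all violations of (3).

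Let $b(y)$ be the sum of $\mu_w/\lambda_w$ over the items $w$ of higher rank that are inverted with $y$. Exchanging the order of summation gives $\sum_y\mu_yb(y)\le W$. Discard the items with $b(y)>2$. They weigh at most $W/2$.

Call $y$ *left-sparse* if the original items with radius at most $\lambda_y$ and time in $[p_y-\lambda_y,p_y]$ weigh at most $6\lambda_y$. Define *right-sparse* symmetrically. Discard both kinds.

To bound the weight of the left-sparse items, repeatedly take a remaining one of largest radius, and among those the latest. Record its interval $[p_y-\lambda_y,p_y]$ and remove all remaining left-sparse items with times in it. The removed weight is at most six times the length of the interval.

The right endpoint of a new interval lies outside the union of the earlier intervals, and every component of that union is at least as long as the new interval. So the new interval either starts a component or extends one component to the right. Intervals of equal length are chosen from right to left, so each component receives at most one interval of each length. The total length it receives is thus at most twice that of its first interval. The first intervals are disjoint subsets of $[-\lambda_{\max},\ell]$. Hence the left-sparse items weigh at most $12(\ell+\lambda_{\max})$. The same holds for the right-sparse items.

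Suppose two surviving items $y<y'$ have $p_y-p_{y'}>\lambda$, where $\lambda=\max(\lambda_y,\lambda_{y'})$. Every item with time in $[p_{y'},p_y]$ is inverted with $y$ or with $y'$. Among the items of radius at most $\lambda$ that are inverted with $y$, those of lower rank weigh at most $\lambda$, and those of higher rank weigh at most $\lambda b(y)\le2\lambda$. The same holds for $y'$.

So the items of radius at most $\lambda$ with times in $[p_{y'},p_y]$ weigh at most $6\lambda$. If $\lambda=\lambda_y$, this makes $y$ left-sparse. Otherwise it makes $y'$ right-sparse. Either is a contradiction. ∎

**Lemma 6.** *Let $U$ be the final set of Section 3.3. For every walk from $s$ of length at most $B$, the positions $y\in U$ for which the walk visits $H_y$ weigh at most $903B$.*

*Proof.* We use the two stopping conditions: every descent $Q(v)$ sees at most $h(v)$ weight of $U$, and no sweep is profitable.

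*Step 1: cutting the walk.*

Start a piece at the first vertex $v$ of positive height, and extend it as far as possible while its length is less than $h(v)/2$. Start the next piece at the next vertex of positive height, and continue in this way. After a start $v$, the next start is at least $h(v)/2$ further along the walk. The last start has height at most $B$. So the starting heights sum to at most $3B$.

Fix a piece. Let $q$ be its lowest vertex, put $\eta=h(q)$, and let $K$ be a spanning tree of the piece. Then $K$ has length less than $\eta$, and its heights lie in $[\eta,2\eta)$. The values $\eta$ sum to at most $3B$ over all pieces. It therefore suffices to show that the positions $y\in U$ with $H_y\cap K\neq\emptyset$ weigh at most $301\eta$.

Those seen by $Q(q)$ weigh at most $\eta$. Call the others *items*. Every item has

$$
16\beta_y<\eta,\qquad 0<\delta_y<\eta/512 .
$$

Thus $Q(a_y)$ is disjoint from $K$. Also $Q(q)$ meets $K$ only at $q$. By (A), the disk of an item misses the drawings of $T$ and $Q(q)$.

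*Step 2: assigning times.*

For an item $y$, shrink $D_y$ homothetically toward $a_y$ to the smallest disk $D'_y$ that still meets the drawing of $K$. Its interior misses $K$. Choose a contact point $b_y$.

The segment $a_yb_y$ lies in $D_y$ and meets $K$ only at $b_y\ne q$. It meets $Q(a_y)$ only at $a_y$. Indeed, $a_y$ is the only vertex of $Q(a_y)$ in $D_y$, so by (A) the disk meets only the first edge of that path. A segment in $D_y$ running along that edge could not end on $K$.

Consider the closed tour around the plane tree $K$ that starts and ends at the corner of $q$ containing $Q(q)$. Its length is less than $2\eta$, and we fix its direction below. The segment $a_yb_y$ arrives at a definite corner, or at a definite side of an edge. This determines a time $p_y\in[0,2\eta]$ on the tour.

*Step 3: items that do not interfere arrive in order.*

Suppose that $Q(a_y)$ does not see $y'$ and $Q(a_{y'})$ does not see $y$. Let $\varphi$ and $\varphi'$ be the power functions of $D'_y$ and $D'_{y'}$, that is, squared distance to the center minus squared radius. The affine function $\varphi-\varphi'$ is negative at $a_y$ and nonpositive at $b_y$. It is positive at $a_{y'}$ and nonnegative at $b_{y'}$. So the two segments are disjoint, except that possibly $b_y=b_{y'}$.

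The vertices $q,a_y,a_{y'}$ are leaves of the tree $T\cup Q(q)\cup Q(a_y)\cup Q(a_{y'})$. They span a subtree with three legs. By (A) and Step 2, each segment meets this subtree only at its own anchor. Prolonging two legs by the segments gives three arcs from the branch vertex to $K$, disjoint except at their ends.

By the Jordan curve theorem, the cyclic order of these arcs around $K$ is the reverse of their cyclic order around the branch vertex. The latter order is determined by whether $y<_qy'$. Hence one direction of the tour, the same for all such pairs, ensures that

$$
y<_qy'\quad\Longrightarrow\quad p_y\le p_{y'}.\tag{4}
$$

By (A), rounding $p_y$ either down or up to a time at which the tour is at a vertex gives a vertex of $R_y$. One of the two directions works for at least half of the weight. Keep those items, let $W$ be their weight, and round all their times in that direction. Rounding is monotone, so (4) is preserved.

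*Step 4: bounding inversions.*

Use $<_q$ as the key order. Rank the items by their anchors in the fixed order on $F$, with ties broken arbitrarily.

Let $y$ have lower rank than $y'$ and be inverted with it. We claim that $Q(a_{y'})$ sees $y$. If not, then by (4) the path $Q(a_y)$ sees $y'$. Then $a_{y'}$ comes no later than $a_y$ in the order on $F$, so the two anchors coincide. But then $Q(a_{y'})$ does see $y$.

The items of lower rank inverted with $y'$ therefore weigh at most $\delta_{y'}$. Let $\lambda_y$ be $\delta_y$ rounded up to a power of two. Lemma 5, with $\ell=2\eta$ and $\lambda_{\max}=\eta$, gives a set $I$ of weight at least $W/2-72\eta$ that satisfies (3).

*Step 5: forming a sweep.*

For $y\in I$, let $t_y$ be the first time, not before $p_y-\lambda_y$, at which the tour is at a vertex. Then $p_y-\lambda_y\le t_y\le p_y$. Put

$$
p'_y=\max\{t_w:\ w\in I,\ w\le_qy\}.
$$

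These times are nondecreasing in the key order.

For $w<_qy$ in $I$, (3) leaves two cases. Either $p_y\ge p_w-\lambda_w$, which gives $t_w\le p_y$, or $t_w\le p_w\le p_y+\lambda_y$. Hence $|p'_y-p_y|\le\lambda_y\le2\delta_y$. The vertex visited at time $p'_y$ is thus within $2\delta_y$ of $R_y$.

So the tour of $K$ and the set $I$ form a sweep from $q$ of cost at most $3\eta$. It is not profitable, so $W/2-72\eta\le3\eta$, that is, $W\le150\eta$. The total weight for the piece is at most $\eta+2W\le301\eta$. ∎

*Proof of Proposition 1.* Suppose $(x,z)$ satisfies (1) and the resulting inequality (2). Every $y\in U$ has $z_y(H_y)\ge1/8$, so $\mu(U)\le7224B$.

By (1), the positions with $z_y(F)\ge1/2$ weigh at least $\mu(Y)/2=20000B$. Each of them is active or is seen by the core. By Lemmas 2 and 4, the bought subgraph has length at most $\gamma B$ and sees weight at least

$$
(20000-1536-7224)B\ \ge\ \mu(Y)/4 .
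$$

Let $\Pi$ be the polytope defined by (1) together with all inequalities of the form $\sum_{(y,v)\in A}\mu_yz_{y,v}\le903B$ that hold for the solutions given by good walks. Every defining inequality has polynomial encoding length. By Lemma 6, every instance of (2) is among them.

Given a point, we can therefore in polynomial time either return the desired subgraph or find a violated defining inequality of $\Pi$. The ellipsoid method decides nonemptiness of such a polytope from a separation oracle in polynomial time, and finds a point if there is one [23, Chapter 6]. Run it, stopping as soon as a subgraph is returned. If it outputs a point of $\Pi$, that point yields a subgraph. If it declares $\Pi$ empty, there is no good walk. ∎

*Proof of Theorem 1.* The number of phases is polynomial in the input length. Regard the last tour as phase $k^\star$, the first index with $B_{k^\star}\ge\Lambda$. Phase $k$ has length at most $10\gamma B_k$. The whole walk has length at most $(20\gamma+2)\Lambda\le\kappa\Lambda$, and it visits every vertex.

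Let $J^\star$ be optimal, with value $\mathrm{OPT}$, and put $S(t)=P(L(y,J^\star)>t)$. Let $u_k$ be the probability still unseen after phase $k$, and let $u_{-1}$ be the probability not seen from $s$.

If all five calls in phase $k$ succeed, or the unseen probability reaches zero, then $u_k\le(3/4)^5u_{k-1}\le u_{k-1}/4$. If a call fails, then $J^\star$ misses more than a quarter of the currently unseen probability within distance $B_k$, so $u_k\le4S(B_k)$. In all cases

$$
u_k\le4S(B_k)+u_{k-1}/4 .
$$

Put $A=\sum_{k=0}^{k^\star}B_ku_{k-1}$. We have $B_0u_{-1}\le\mathrm{OPT}$ and $\sum_kB_kS(B_k)\le2\int_0^\infty S(t)\,dt=2\,\mathrm{OPT}$. Therefore

$$
A=B_0u_{-1}+2\sum_{k=0}^{k^\star-1}B_ku_k\ \le\ 17\,\mathrm{OPT}+A/2 .
$$

It follows that $\mathbb E\,L(y,J)\le10\gamma A\le340\gamma\,\mathrm{OPT}\le\kappa\,\mathrm{OPT}$. ∎

*Proof of Theorem 2.* Condition on the set of episodes with a detection failure. These contribute at most zero to $R_T^{2\kappa}$.

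Consider any other episode. Suppose its object has distribution $P$ and $m\ge1$ recorded positions, with empirical distribution $\widehat P$. By Theorem 1,

$$
\sum_yP(y)L(y,J_t)\ \le\ 2\kappa\sum_y\widehat P(y)L(y,J_t^\star)+\kappa\Lambda\sum_y\big(P(y)-2\widehat P(y)\big)^+ .
$$

The first term on the right has expectation $2\kappa\,\mathbb E_{y\sim P}L(y,J_t^\star)$. For the second, the Chernoff bound gives

$$
\mathbb E\big(P(y)-2\widehat P(y)\big)^+\le P(y)\,e^{-mP(y)/8}\le3/m .
$$

The episode thus contributes at most $3\kappa\Lambda N/m$. If $m=0$, it contributes at most $\kappa\Lambda$. Among episodes without a failure, each value of $m$ occurs at most once per object. Summing proves the bound. ∎

*Proof of Theorem 3.* In group Steiner tree on a rooted tree, one seeks the shortest subtree that contains the root and meets each of $N$ given vertex sets. Under the stated assumption, this problem has no polynomial-time $\log^{2-\epsilon'}N$-approximation for any fixed $\epsilon'>0$ [12]. By attaching a new leaf of negligible length for every membership of a vertex in a group, we may assume that the groups are disjoint sets of leaves.

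Suppose the expected distance from the root to the first vertex of a random group can be approximated within a factor $a$. Apply this to the uniform distribution on the groups not yet reached. Walking around an optimal subtree reaches every group within $2\,\mathrm{OPT}$. By Markov's inequality, the computed walk reaches half of the remaining groups within $4a\,\mathrm{OPT}$. Repeating gives an $O(a\log N)$-approximation for group Steiner tree. It remains to realize the groups geometrically.

For (a), draw the tree in the left half-plane, with the group leaves at distinct points $(0,\zeta)$, where $|\zeta|<1/2$. Prolong the edge of each leaf of group $j$ horizontally to $(3j,\zeta)$, splitting its length between the two parts. Let the $j$-th disk have center $(3j,0)$ and radius one. Allow the robot to look only from the new ends.

For (b), place the same drawing in a vertical plane, with the group leaves at $(0,0,\zeta)$. Prolong the edge of each leaf of group $j$ through $(3j,0,\zeta)$ to $(3j,3,\zeta)$. The unit ball centered at $(3j,3,0)$ meets only the final edges of group $j$ and contains their ends. ∎

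## B Polygonal Scenes

The constant factor extends to a robot that moves freely in a connected polygonal domain with holes, assuming exact arithmetic for the geometric constructions. Discard the disks that contain $s$, and let $B_0$ be the least Euclidean distance from $s$ to a remaining disk.

For a budget $B$, consider the arcs of each circle $\partial D_y$ that lie in the free space and within Euclidean distance $B$ of $s$. For each $y$ their total length is at most $2\pi B$. Mark their endpoints, and mark points along them at spacing $B/N$. Let $G_B$ be the union of the shortest free paths between all pairs among the marks and $s$, subdivided at all crossings and at all circles. This roadmap has polynomial size and satisfies (A).

A free curve from $s$ of length at most $B$ first meets each disk that it reaches within free distance $B/N$ of a mark on that disk. Hence some walk in $G_B$ of length at most $3B$ sees everything that the curve sees.

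Round the edge lengths up to rationals, by a factor of at most two. In phase $k$, run the coverage step on $G_{B_k}$ with a rational budget between $6B_k$ and $7B_k$, where $B_k=2^kB_0$. Fix a tour along shortest free paths through one free point of every disk, and finish with it once $B_k$ exceeds its length. The proof of Theorem 1 then gives the ratio $7\kappa$.
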